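# A Short Proof of Safety and Ultimate Boundedness in Model-based Reinforcement Learning with Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Cohen and Belta on safe exploration, which states that an actor-critic controller with a barrier-gradient term keeps the state safe and the learning errors ultimately bounded. Safety follows from one completed square, and boundedness of the weights from a linear differential equation. Neither step needs a gain condition. A Lyapunov function enters only to give the stated radius. We also show that the invariance theorem behind the original proof is false as stated, and we prove a corrected version.

## 1 Introduction

A controller that learns online has to respect its constraints before learning has converged. Control barrier functions (CBFs) [2] express such constraints as the invariance of a set. Cohen and Belta [1] combined them with model-based reinforcement learning by applying a safeguarded policy to the plant while exploring an approximate model with the unguarded policy. Their main result [1, Thm. 2] asserts safety together with an explicit ultimate bound on the state and the estimation errors.

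In this paper we prove that result directly. The original proof reaches safety through four preliminary results, which rest on growth conditions, a nondegeneracy assumption and a limit at the boundary of the safe set. It then sketches a Lyapunov estimate and invokes a general boundedness theorem. We use none of these results or conditions, and we give the estimate in full.

**Related work.** The learning laws and the Lyapunov function come from Kamalapurkar, Rosenfeld and Dixon [3]. The actor term that cancels the cubic part of the Lyapunov derivative goes back to Vamvoudakis and Lewis [4]. We keep this function and this cancellation, and only reorganize the calculation. The closest later work we know is by Wang et al. [5, Thm. 2]. In relative degree one, they prove invariance for barriers $b=\mathcal H(h)$ with $|\mathcal H'|\to\infty$ and $\|\nabla h\,g\|$ bounded below at the boundary, again by the limit argument of [1]. Completing a square against a gradient feedback is a device of Sontag [6], used against disturbances in the barrier setting in [7, Thm. 2] and [5, Lemma 1]. That a reciprocal barrier may be allowed to grow is from [2]. The information form of least squares is classical [8], and our bound on the gain matrix repeats [3, Lemma 1].

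**Contributions.** First, we replace the boundary analysis by a constant upper bound on the derivative of the barrier (Lemma 1). Second, we observe that the critic is a stable linear filter, so all signals are bounded for every choice of gains (Proposition 1). Third, we obtain the radius of [1] from two algebraic identities (Theorem 1). Remark 1 explains how we read the original statement, including two misprinted constants. Corollary 1 and Section 6 repair and refute [1, Thm. 1], respectively, and are not needed for the main proof.

**Notation.** Gradients are row vectors, taken in the first argument. The symbol $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_\infty$ is its supremum along a solution. The closed ball of radius $l$ about $x$ is $\mathcal B_l(x)$. Class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero; their inverses are $+\infty$ beyond their range. Results of [1] are quoted from its arXiv version.

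## 2 Preliminaries and Problem Formulation

The plant is
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
with $f,g$ locally Lipschitz and $f(0)=0$. A $C^1$ function $h$ defines the safe set $\mathcal C=\{h\ge0\}$, with $\partial\mathcal C=\{h=0\}$ and $0\in\operatorname{Int}(\mathcal C)=\{h>0\}$. Our controllers are defined only on $\operatorname{Int}(\mathcal C)$. We therefore call a solution *safe* if it does not reach $\partial\mathcal C$ in finite time, and call $\operatorname{Int}(\mathcal C)$ *forward invariant* if all solutions starting in it are safe.

**Definition 1** ([1,2]). A $C^1$ function $b$ on $\operatorname{Int}(\mathcal C)$ is a *candidate CBF* if $1/\alpha_1(h)\le b\le1/\alpha_2(h)$ for some $\alpha_1,\alpha_2\in\mathcal K$.

**Problem 1.** Given a candidate CBF, show that the learning controller of [1] produces safe solutions, and bound the state and estimation errors for large times.

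## 3 Lyapunov-like Control Barrier Functions

Following [1,9,10], set $B=(b-b(0))^2$. For a gain $c_b>0$, a symmetric matrix $R\succ0$ and a nominal input $k$, consider
$$u=k-\tfrac{c_b}{2}R^{-1}g^T\nabla B^T. \tag{2}$$
Safety does not require $B$ to decrease near the boundary. It is enough that $\dot B$ be bounded above.

**Lemma 1.** *Let $x:[t_0,t_1)\to\operatorname{Int}(\mathcal C)$, with $t_1<\infty$, solve (1)–(2) with $k$ bounded. Suppose that along $x$, for some constant $K\ge0$,*
$$\nabla B\,f\le K(1+\|\nabla B\,g\|). \tag{3}$$
*Then $\inf_t h(x(t))>0$.*

**Proof.** With $y=\|\nabla B\,g\|$ and $a=c_b/(2\lambda_{\max}(R))$,
$$\dot B\le K+(K+\|k\|_\infty)y-ay^2\le K+\frac{(K+\|k\|_\infty)^2}{4a}. \tag{4}$$
Hence $B$, and so $b$, is bounded on $[t_0,t_1)$. Finally, $\alpha_1(h)\ge1/b$. ∎

In the main theorem, (3) will be immediate because $\|\nabla B\|_\infty<\infty$ is among the hypotheses of [1]. The next result gives conditions under which that hypothesis holds automatically.

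**Corollary 1.** *Suppose each point of $\partial\mathcal C$ has an open neighborhood $U$ and a constant $\nu$ with $\|\nabla b\|\le\nu\|\nabla b\,g\|$ on $U\cap\operatorname{Int}(\mathcal C)$. Then (2) renders $\operatorname{Int}(\mathcal C)$ forward invariant for every locally bounded policy $k(x,t)$. If also $\|\nabla b\|\to\infty$ at each point of $\partial\mathcal C$, then $\|\nabla B\|_\infty<\infty$ along every solution on which $x$ and $k$ are bounded.*

**Proof.** A solution that reaches $\partial\mathcal C$ in finite time is bounded, so both claims concern a solution in a compact set $X$. Finitely many sets $U$ cover $X\cap\partial\mathcal C$, and $\nabla B$ is bounded on the compact remainder of $X\cap\mathcal C$. Since $\nabla B$ is a scalar multiple of $\nabla b$, there is $K'$ with $\|\nabla B\|\le K'(1+y)$ on $X\cap\operatorname{Int}(\mathcal C)$. Thus Lemma 1 applies.

Under the extra hypothesis, $y\to\infty$ as $B\to\infty$ in $X$. The first inequality in (4) then gives $\dot B<0$ above some level of $B$, so the solution stays in a compact subset of $\operatorname{Int}(\mathcal C)$. ∎

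Both hypotheses hold, for example, when $b=1/h$ and $\nabla h\,g\ne0$ on $\partial\mathcal C$.

## 4 Approximate Dynamic Programming

### 4.1 Optimal Control and Approximation

Let $r(x,u)=x^TQx+u^TRu$ with $Q\succ0$ symmetric, and put $G_R=gR^{-1}g^T$.

**Assumption 1.** A positive definite $C^1$ function $V^*$ solves the Hamilton–Jacobi–Bellman equation
$$\nabla V^*f+x^TQx-\tfrac14\nabla V^*G_R\nabla V^{*T}=0. \tag{5}$$

Let $\chi$ be a compact set containing the origin. For $x\in\chi$ and $y\in\chi\cap\mathcal B_l(x)$, the value $V^*(y)$ is approximated by $W(x)^T\phi(y,c(x))$, where $\phi$ is a vector of $L$ kernels with centers $c(x)$. We need only that the ideal weight $W$ is $C^1$ and that $\Phi=\nabla\phi(y,c(x))$ is continuous. Write $G_\phi=\Phi G_R(y)\Phi^T$. With critic and actor estimates $\hat W_c,\hat W_a$ of $W$, the learned policy is
$$\hat k(y,x,\hat W_a)=-\tfrac12R^{-1}g(y)^T\Phi^T\hat W_a .$$

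### 4.2 System Identification

The drift is approximated by $Y(x)\theta$, with $Y$ continuous and $\theta\in\mathbb R^p$ unknown. The identifier has the properties given in [1, Sec. 4.3].

**Assumption 2.** The estimate $\hat\theta$ is bounded. With $\tilde\theta=\theta-\hat\theta$, some function $V_\theta(\tilde\theta,t)\ge0$ satisfies
$$\dot V_\theta\le-K_\theta\|\tilde\theta\|^2+D_\theta\|\tilde\theta\|,\qquad K_\theta,D_\theta>0. \tag{6}$$

### 4.3 Bellman Error

Evaluate $g$ and $Y$ at $y$, and $W$ at $x$. The Bellman error at the ideal parameters is
$$\Delta=y^TQy+W^T\Phi Y\theta-\tfrac14W^TG_\phi W .$$
For $\xi\in\mathbb R^n$, the input $u=-\frac12R^{-1}g^T(\Phi^TW-\xi)$ satisfies
$$u^TRu+W^T\Phi gu=\tfrac14\xi^TG_R\xi-\tfrac14W^TG_\phi W .$$
This gives the first of our two identities:
$$r(y,u)+W^T\Phi(Y\hat\theta+gu)=\tfrac14\xi^TG_R\xi+\Delta-W^T\Phi Y\tilde\theta. \tag{7}$$

## 5 Safe Exploration via Simulation of Experience

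We treat the plant as sample number zero. Let $x_0=x(t)$, and let $x_1,\dots,x_N\in\chi\cap\mathcal B_l(x(t))$ be the extrapolation points. A subscript $i$ means evaluation at $y=x_i$. The applied input $u_0$ is (2) with $k=\hat k(x,x,\hat W_a)$, and $u_i=\hat k(x_i,x,\hat W_a)$ for $i\ge1$. All gains below are positive. Put $a_0=k_{c1}$ and $a_i=k_{c2}/N$ for $i\ge1$, and define
$$\omega_i=\Phi_i(Y_i\hat\theta+g_iu_i),\qquad \rho_i=1+\gamma_c\|\omega_i\|^2,\qquad \delta_i=r(x_i,u_i)+\omega_i^T\hat W_c,$$
$$s_i=\frac{a_i\omega_i}{\rho_i^2},\qquad \Lambda_i=\frac{\omega_i\omega_i^T}{\rho_i^2},\qquad S=\sum_{i=0}^Na_i\Lambda_i,\qquad H(v)=\frac14\sum_{i=0}^N(s_i^Tv)\,G_{\phi,i}.$$
The update laws of [1] then read
$$\begin{aligned}
\dot{\hat W}_c&=-\Gamma\sum_is_i\delta_i,\qquad \dot\Gamma=\beta_c\Gamma-\Gamma S\Gamma,\qquad\Gamma(t_0)\succ0,\\
\dot{\hat W}_a&=\operatorname{proj}\{-k_{a1}(\hat W_a-\hat W_c)-k_{a2}\hat W_a+H(\hat W_c)\hat W_a\}.
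\end{aligned} \tag{8}$$
Here proj is the usual projection for a bounded convex set containing the ideal weights. It keeps $\hat W_a$ bounded, and $(W-\hat W_a)^T(\operatorname{proj}\{v\}-v)\ge0$ for all $v$ [11, App. E].

The maximum of $s/(1+\gamma_cs^2)^2$ is attained at $s^2=1/(3\gamma_c)$. Therefore
$$\|s_0\|\le\sigma_0:=\frac{3\sqrt3\,k_{c1}}{16\sqrt{\gamma_c}},\qquad \sum_i\|s_i\|\le\sigma:=\frac{3\sqrt3\,(k_{c1}+k_{c2})}{16\sqrt{\gamma_c}}. \tag{9}$$

As in [1], local existence and the usual continuation of solutions are taken for granted. Fix a closed-loop solution, and let $[t_0,\tau)$ be the maximal interval on which it exists with $x\in\operatorname{Int}(\chi)\cap\operatorname{Int}(\mathcal C)$. All hypotheses on signals refer to this interval.

**Assumption 3** ([1,3]). There are $T>0$ and $\underline c_1,\underline c_2,\underline c_3\ge0$, not all zero, such that, with $\bar\Lambda=\frac1N\sum_{i\ge1}\Lambda_i$,
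$$\int_t^{t+T}\Lambda_0\succeq\underline c_1I,\qquad\int_t^{t+T}\bar\Lambda\succeq\underline c_2I,\qquad\bar\Lambda(t)\succeq\underline c_3I\quad\text{for all }t .$$

Safety and boundedness now follow without a Lyapunov function.

**Proposition 1.** *Let Assumptions 2–3 hold and let $\|\nabla B\|_\infty<\infty$. For all gains, the solution is safe, $\hat W_c$ is bounded, and $\underline\Gamma I\preceq\Gamma\preceq\overline\Gamma I$ for some $\underline\Gamma,\overline\Gamma>0$. Moreover, $\tau=\infty$ unless $x$ reaches $\partial\chi$.*

**Proof.** Since $x$, $\hat W_a$ and $\nabla B$ are bounded, so are $\hat k$, $\nabla B\,f$, $\dot x$ and every $r(x_i,u_i)$. Lemma 1 gives safety. By (8),
$$\frac{d}{dt}\Gamma^{-1}=-\beta_c\Gamma^{-1}+S,\qquad \frac{d}{dt}(\Gamma^{-1}\hat W_c)=-\beta_c\Gamma^{-1}\hat W_c-\sum_is_i\,r(x_i,u_i). \tag{10}$$
These are stable linear equations. Their inputs are bounded, by (9) and $0\preceq S\preceq\gamma_c^{-1}(k_{c1}+k_{c2})I$. Hence $\Gamma^{-1}$ and $\Gamma^{-1}\hat W_c$ are bounded.

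Variation of constants bounds $\Gamma^{-1}(t)$ below by $e^{-\beta_cT}\Gamma^{-1}(t_0)$ for $t\le t_0+T$, and by $e^{-\beta_cT}\int_{t-T}^tS$ afterwards. By Assumption 3, $\Gamma$ is bounded, and so is $\hat W_c$.

If $\tau<\infty$, then $x(t)$ has a limit in $\chi\cap\operatorname{Int}(\mathcal C)$. The solution can be continued unless this limit lies on $\partial\chi$. ∎

### 5.1 Stability Analysis

It remains to find the radius. Let $\tilde W_c=W(x)-\hat W_c$, $\tilde W_a=W(x)-\hat W_a$ and $Z=(x,\tilde W_c,\tilde W_a,\tilde\theta)$. The Lyapunov function of [1] is
$$V_L=V^*+E+V_\theta,\qquad E=\tfrac12\tilde W_c^T\Gamma^{-1}\tilde W_c+\tfrac12\|\tilde W_a\|^2 .$$
Let $\eta_1,\eta_2\in\mathcal K$ be any functions with $\eta_1(\|Z\|)\le V_L\le\eta_2(\|Z\|)$. With the constants of the Appendix, set $\mu=\sqrt{2\iota/\kappa}$ and
$$\mathcal D=\operatorname{diag}(k_{c2}\underline c,\ k_{a1}+k_{a2},\ K_\theta),\qquad M=\frac14\mathcal D-\frac12\begin{bmatrix}0&\varphi_{ac}&\varphi_{c\theta}\\ \varphi_{ac}&2\varphi_a&0\\ \varphi_{c\theta}&0&0\end{bmatrix}.$$

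**Theorem 1.** *Let Assumptions 1–3 hold, and suppose $\|\nabla B\|_\infty<\infty$ and $M\succeq0$.*

*(a) If $x$ does not reach $\partial\chi$, then the solution exists for all $t\ge t_0$, the state stays in $\operatorname{Int}(\mathcal C)$, and*
$$\|Z(t)\|\le\eta_1^{-1}(\eta_2(\mu))\qquad\text{for all }t\ge t_0+\eta_2(\|Z(t_0)\|)/\iota .$$

*(b) The state does not reach $\partial\chi$ if $\mathcal B_\zeta(0)\subset\chi\times\mathbb R^{2L+p}$ and $\eta_2(\max\{\mu,\|Z(t_0)\|\})<\eta_1(\zeta)$.*

**Remark 1.** Part (a) gives [1, Thm. 2] with an explicit entry time. It does not need [1, Assumption 1], the growth condition of [1, Prop. 1], or the inequality involving $\zeta$. Three points of reading should be stated.

1. Finiteness of $\|\nabla B\|_\infty$ is not a new hypothesis. The theorem in [1] requires $\iota$ to be finite, and its $\iota_c$ contains a positive multiple of $\|\nabla B\|_\infty^2$. Like Assumption 3, this is a condition on the solution, so invariance is asserted for the solutions that satisfy it. Corollary 1 verifies it in advance for the usual barriers.
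2. Confinement to $\chi$ belongs to the setting of [1, Sec. 4.2], where $\mathcal B_l(x)\subset\chi$ along the trajectory. Outside $\chi$, neither $Z$ nor the closed loop is defined. The inequality $\mu<\eta_1^{-1}(\eta_2(\zeta))$ printed in [1] cannot enforce confinement, since enlarging $\eta_2$ always satisfies it. Part (b) does enforce it, with $\eta_1,\eta_2$ in the order used in [3].
3. The constants are those of [1], with two misprints corrected as described in the Appendix. We do not claim the theorem for the misprinted values.

**Proof.** Write $z=(z_c,z_a,z_\theta)^T=(\|\tilde W_c\|,\|\tilde W_a\|,\|\tilde\theta\|)^T$. Each input has the form $u_i=-\frac12R^{-1}g_i^T(\Phi_i^TW-\xi_i)$, where
$$\xi_0=\Phi_0^T\tilde W_a-c_b\nabla B^T,\qquad\xi_i=\Phi_i^T\tilde W_a\quad(i\ge1).$$

*The state.* We have $\dot x=f-\frac12G_R(\Phi_0^TW-\xi_0)$, so $\|\dot W\|=\|\nabla W\dot x\|\le\iota_x+\varphi_xz_a$. With $e=\nabla V^{*T}-\Phi_0^TW$, equation (5) gives
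$$\begin{aligned}
\dot V^*&=-x^TQx-\tfrac14\nabla V^*G_R\nabla V^{*T}+\tfrac12\nabla V^*G_R(e+\xi_0)\\
&\le-\lambda_{\min}(Q)\|x\|^2+\iota_0+\iota_vz_a .
\end{aligned} \tag{11}$$

*The weights.* By (8), (10) and the projection inequality,
$$\begin{aligned}
\dot E\le{}&(\Gamma^{-1}\tilde W_c+\tilde W_a)^T\dot W+\tilde W_c^T\sum_is_i\delta_i+\tfrac12\tilde W_c^T(S-\beta_c\Gamma^{-1})\tilde W_c\\
&+\tilde W_a^T\big(k_{a1}\tilde W_c+k_{a2}W-(k_{a1}+k_{a2})\tilde W_a-H(\hat W_c)\hat W_a\big).
\end{aligned}$$
Identity (7) says that $\delta_i=-\omega_i^T\tilde W_c+\frac14\xi_i^TG_{R,i}\xi_i+\Delta_i-W^T\Phi_iY_i\tilde\theta$. Expanding the square in $\xi_0$ and using (9),
$$\tilde W_c^T\sum_is_i\delta_i\le-\tilde W_c^TS\tilde W_c+\tilde W_a^TH(\tilde W_c)\tilde W_a+z_c(\iota_\delta+\varphi_bz_a+\varphi_{c\theta}z_\theta).$$
The two terms containing $H$ combine by our second identity, which is just the linearity of $H$:
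$$H(\tilde W_c)\tilde W_a-H(\hat W_c)\hat W_a=H(W)\tilde W_a+H(\tilde W_c)W-H(W)W .$$
Now $\|H(v)\|\le\frac\sigma4\max_i\|G_{\phi,i}\|\,\|v\|$ by (9), and $\frac12(S+\beta_c\Gamma^{-1})\succeq k_{c2}\underline c\,I$ by Assumption 3 and Proposition 1. Hence
$$\begin{aligned}
\dot E\le{}&-k_{c2}\underline c\,z_c^2-(k_{a1}+k_{a2})z_a^2+(z_c/\underline\Gamma+z_a)(\iota_x+\varphi_xz_a)\\
&+z_c(\iota_\delta+\varphi_bz_a+\varphi_{c\theta}z_\theta)+z_a\big(\iota_w+\psi z_a+(k_{a1}+\psi)z_c\big).
\end{aligned} \tag{12}$$

*The sum.* Add (6), (11) and (12), and put $j=(\iota_c,\iota_a,D_\theta)^T$. Since $j^Tz\le\frac12z^T\mathcal Dz+\frac12j^T\mathcal D^{-1}j$ and $M\succeq0$,
$$\dot V_L\le-\lambda_{\min}(Q)\|x\|^2-z^T\big(M+\tfrac34\mathcal D\big)z+j^Tz+\iota_0\le-\kappa\|Z\|^2+\iota .$$
Whenever $V_L>\eta_2(\mu)$, we have $\|Z\|>\mu$ and thus $\dot V_L\le-\iota$. Therefore, on $[t_0,\tau)$,
$$\eta_1(\|Z(t)\|)\le V_L\le\max\{\eta_2(\mu),\ \eta_2(\|Z(t_0)\|)-\iota(t-t_0)\}. \tag{13}$$
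Together with Proposition 1, this proves (a). Under the hypotheses of (b), it gives $\sup_t\|x(t)\|<\zeta$, so $x$ stays away from $\partial\chi$. ∎

## 6 A Counterexample

The original proof obtains safety from [1, Thm. 1], which claims forward invariance under three conditions: a growth bound on $f$, a bound $\|g\|\ge\underline g>0$ on $\mathcal C$, and $\nabla b\,g\ne0$ near $\partial\mathcal C$. Its proof uses $\|\nabla B\,g\|\ge\underline g\|\nabla B\|$. This inequality does not follow from those conditions, and the claim itself fails.

Let $n=2$, $m=3$, $h=1-\|x\|^2$, $b=1/h$, $Q=I_2$ and $R=I_3$. Let $J$ be the rotation by $\pi/2$, and set
$$A=\begin{bmatrix}-1&4\\0&-1\end{bmatrix},\quad P=\begin{bmatrix}1/2&1\\1&9/2\end{bmatrix},\quad g=\begin{bmatrix}h^2I_2&Jx\end{bmatrix},\quad f=Ax+\tfrac12gg^TPx .$$
The three conditions hold. Indeed, $f$ is a polynomial vanishing at the origin, $\mathcal C$ is compact, $\|g\|\ge\max\{h^2,\|x\|\}>0$, and $\nabla b\,g=[\,2x^T\ \ 0\,]$. Since $A^TP+PA=-I_2$, the function $V^*=x^TPx$ also solves (5).

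Here $\nabla B=4\|x\|^2x^T/h^3$, so the closed loop (1)–(2) is
$$\dot x=f+gk-2c_bh\|x\|^2x .$$
The right side extends continuously to $\partial\mathcal C$. At $q=(1,1)^T/\sqrt2\in\partial\mathcal C$ we have $q^Tg=0$, hence $\dot h=-2q^TAq=-2$. Fix any $c_b>0$ and any bound on $k$. In some neighborhood of $q$, the speed is then bounded and $\dot h\le-1$. Solutions starting in $\operatorname{Int}(\mathcal C)$ close enough to $q$ therefore reach $\partial\mathcal C$ in finite time.

Taking $k=0$ refutes [1, Thm. 1 and Cor. 1]. Taking the projected policy $\hat k$ with $\phi(y,c)=y^Tc$ and $c(x)=x$ refutes [1, Prop. 1]. The main theorem is unaffected, because $\nabla B$ is unbounded along these solutions. Corollary 1 shows that the missing inequality, once assumed near $\partial\mathcal C$, suffices for invariance by itself.

## 7 Conclusions

We proved the safe exploration theorem of Cohen and Belta without any analysis at the boundary of the safe set. The barrier grows at most linearly in time, and the critic is a stable linear filter. The gain condition serves only to fix the ultimate radius and a region that the solution cannot leave. That radius still depends on $\|\nabla B\|_\infty$, and a natural next step is to estimate this quantity explicitly from the first inequality in (4).

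## Appendix A. Supporting Constants

An overline denotes the supremum over $x\in\chi$, with $y=x$. Expressions containing $G_\phi$, $\Delta$ or $Y$ are also used at the extrapolation points, as in [1], so for them the supremum also runs over $y\in\chi\cap\mathcal B_l(x)$. The gradient residual $e$ is written $\phi^T\nabla W+\nabla\varepsilon^T$ in [1].

With $d=c_b\|\nabla B\|_\infty$, the bounds on individual terms are
$$\begin{aligned}
\iota_0&=\tfrac12\overline{\|\nabla V^*G_R\|}\,\big(\overline{\|e\|}+d\big), & \iota_v&=\tfrac12\overline{\|\nabla V^*G_R\Phi^T\|},\\
\iota_x&=\overline{\|\nabla Wf\|}+\tfrac12\overline{\|\nabla WG_R\Phi^TW\|}+\tfrac d2\overline{\|\nabla WG_R\|}, & \varphi_x&=\tfrac12\overline{\|\nabla WG_R\Phi^T\|},\\
\iota_\delta&=\sigma\overline{|\Delta|}+\tfrac14\sigma_0d^2\,\overline{\|G_R\|}, & \varphi_b&=\tfrac12\sigma_0d\,\overline{\|G_R\Phi^T\|},\\
\iota_w&=k_{a2}\overline{\|W\|}+\tfrac\sigma4\overline{\|G_\phi\|}\;\overline{\|W\|}^2, & \psi&=\tfrac\sigma4\overline{\|G_\phi\|\|W\|}.
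\end{aligned}$$
The constants of [1] are then
$$\begin{gathered}
\iota_c=\iota_\delta+\iota_x/\underline\Gamma,\qquad \iota_a=\iota_v+\iota_w+\iota_x,\qquad \underline c=\frac{\underline c_3}{2}+\frac{\beta_c}{2k_{c2}\overline\Gamma},\\
\varphi_a=\psi+\varphi_x,\qquad \varphi_{ac}=k_{a1}+\psi+\varphi_b+\varphi_x/\underline\Gamma,\qquad \varphi_{c\theta}=\sigma\overline{\|W^T\Phi Y\|},\\
\kappa=\min\{\lambda_{\min}(Q),\tfrac14\lambda_{\min}(\mathcal D)\},\qquad \iota=\iota_0+\frac{\iota_c^2}{2k_{c2}\underline c}+\frac{\iota_a^2}{2(k_{a1}+k_{a2})}+\frac{D_\theta^2}{2K_\theta}.
\end{gathered}$$

These differ from the printed constants in two places.

1. In $\varphi_a$, [1] prints $(k_{c1}+k_{c2}3\sqrt3)$ for the factor $(k_{c1}+k_{c2})3\sqrt3$ that appears in its other constants.
2. In $\iota_c$, [1] omits the factor $c_b^2$ in front of $\|\nabla B\|_\infty^2$, although its own formula for the Bellman error contains it. For $c_b\le1$ the printed $\iota_c$ is at least ours and may be used unchanged.
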